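# An elementary proof of consistency for graphical model estimation with skew continuous data

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the consistency theorem of Nghiem, Hui, Müller and Welsh (2022) for nodewise estimation of generalized skew normal graphical models. As in that theorem, location and scale are known, and both the eigenvalues of the correlation parameter and the variances of the non-zero non-linear terms are bounded away from zero. The proof uses no convergence theory for projection pursuit regression: a straight line already detects each skewed node, and one moment inequality controls the other nodes. The number of spline basis functions may be selected by generalized cross-validation from a range running from a constant to a fixed fraction of the sample size. Exact recovery also requires edges arising only from the precision matrix to be stronger than the threshold. This requirement is implicit in the original theorem, and we show that it cannot be omitted. Our proof covers the original threshold and growth rate $p^5/n\to0$, and allows $p\log n/n\to0$ for suitable thresholds.

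**Keywords** – skew normal distribution, neighborhood selection, projection pursuit, generalized cross-validation

## 1 | INTRODUCTION

The graphical model of a random vector joins two components when they are conditionally dependent given the rest. For Gaussian data, the edges are the non-zero off-diagonal entries of the precision matrix, and they can be found by regressing each variable on the others (Meinshausen and Bühlmann, 2006). Skewness introduces a second source of edges. Azzalini and Capitanio (1999) and Capitanio et al. (2003) describe the graphs of skew normal distributions, Zareifard et al. (2016) give a Bayesian treatment of a decomposable model, and Sheng et al. (2023) study penalized likelihood estimation.

Nghiem et al. (2022) allow the skewing function to be unknown. After standardization by the known location and scale, their observations follow the generalized multivariate skew normal (GMSN) density

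$$f(z)=2\phi_p(z;\Sigma)\,G(\alpha^\top z),\qquad z\in\mathbb R^p. \tag{1}$$

Here $\phi_p(\cdot;\Sigma)$ is the $N_p(0,\Sigma)$ density, $\Sigma$ is a correlation matrix, and $G$ is a distribution function with $G(x)=1-G(-x)$. At each node they fit a linear model, apply projection pursuit regression to its residuals, and threshold the results. Their main result, Theorem 6, states that the estimated graph is consistent. Its proof, the only one we know of, uses fourth moments of the inverse Wishart distribution for the linear step. It then invokes the convergence theorem of Chen (1991) to show that the second step estimates the non-linear part of the regression function.

In this paper, we show that the non-linear part never has to be estimated. The proof rests on three observations.

1. The linear step depends only on the Gram matrix, which has the same law as for Gaussian data.
2. At a skewed node, the residuals and a suitable linear combination of the predictors are orthogonal, yet both have non-zero means. They are therefore correlated, so a straight line with an intercept detects the node.
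3. At any other node, the residuals are Gaussian noise. A high moment of the best spline fit to noise can be bounded by counting dimensions.

Apart from textbook probability and normal linear regression, the only result we quote is the classical count of the regions cut out by hyperplanes.

Section 2 gives the properties of the distribution that we need, and Section 3 describes the estimator. Section 4 states the consistency theorem and compares it with the original. Section 5 concludes, and the proofs are in the Appendix.

Throughout, $p\ge2$, and $p,\Sigma,\alpha,G$ may depend on $n$. We write $\Omega=(\omega_{jk})=\Sigma^{-1}$, $\mathcal E$ for the edge set, and $\mathcal N_j$ for the neighborhood of node $j$. A subscript $-j$ removes the $j$th coordinate of a vector or the $j$th column of the data matrix. The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\bar v$ is the average of the entries of $\mathbf v$.

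## 2 | THE GENERALIZED MULTIVARIATE SKEW NORMAL DISTRIBUTION

Let $Z$ have density (1) and let $U\sim N_p(0,\Sigma)$. Since $f(z)+f(-z)=2\phi_p(z;\Sigma)$, any even function of $Z$ has the same law as that function of $U$. In particular,

$$ZZ^\top\overset d=UU^\top. \tag{2}$$

This is the well-known invariance property of skew-symmetric distributions (Wang et al., 2004).

The following description of the graph is due to Azzalini and Capitanio (1999) for the normal skewing function, and to Nghiem et al. (2022) in general. We include a proof that does not differentiate $G$.

**Theorem 1** *For $j\ne k$, we have $(j,k)\notin\mathcal E$ if and only if $\omega_{jk}=0$ and $\alpha_j\alpha_k=0$.*

For each node $j$, let $\beta_j$ have entries $\beta_j^{(k)}=-\omega_{jk}/\omega_{jj}$, $k\ne j$, and put

$$\sigma_j=\omega_{jj}^{-1/2},\qquad \varepsilon_j=(Z_j-\beta_j^\top Z_{-j})/\sigma_j,\qquad \zeta_j=\alpha_{-j}+\alpha_j\beta_j .$$

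Thus $\beta_j$ and $\sigma_j^2$ are the coefficients and residual variance in the regression of $U_j$ on $U_{-j}$, and $\lambda_{\min}(\Sigma)\le\sigma_j^2\le1$. Let $\phi$ be the standard normal density and $\pi_j$ the density of $U_{-j}$. By (1), the pair $(\varepsilon_j,Z_{-j})$ has density

$$2\,\phi(e)\,\pi_j(x)\,G(\alpha_j\sigma_je+\zeta_j^\top x). \tag{3}$$

The non-linear part of the regression function and its variance are

$$g_j=E(Z_j\mid Z_{-j})-\beta_j^\top Z_{-j}=\sigma_jE(\varepsilon_j\mid Z_{-j}),\qquad \tau_j^2=\operatorname{Var}(g_j).$$

If $\alpha_j=0$, then (3) shows that $\varepsilon_j$ is standard normal and independent of $Z_{-j}$, so $g_j=0$. At the other nodes, a lower bound on $\tau_j$ gives lower bounds on two means, uniformly in $G$ and $p$.

**Theorem 2** *If $\alpha_j\ne0$ and $\tau_j>0$, there is a linear combination $W_j$ of the coordinates of $Z_{-j}$ such that*

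$$EW_j^2=1,\qquad |E\varepsilon_j|\ge2^{-4}\tau_j^3,\qquad |EW_j|\ge2^{-11}\tau_j^6 .$$

## 3 | NODEWISE REGRESSION FOR GRAPHICAL MODEL ESTIMATION

Let $\mathbf Z$ be an $n\times p$ matrix, $n>p$, with independent rows drawn from (1) and with columns $\mathbf z_j$. The estimator of Nghiem et al. (2022) has three steps.

*Step 1: The linear fit*

Regress $\mathbf z_j$ on $\mathbf Z_{-j}$ by least squares without an intercept. Call the coefficients $\hat\beta_j$ and the residuals $\mathbf r_j$.

*Step 2: The projection pursuit fit*

Fit $\mu+\tau v(\mathbf Z_{-j}\theta)$ to $\mathbf r_j$ by least squares. Here $\tau\ge0$, and $v$ is a cubic spline with equidistant knots in $[0,1]$, normalized to have sample mean zero and sample mean square one. The number $M$ of basis functions minimizes the generalized cross-validation (GCV) score, which is proportional to the residual sum of squares divided by $(n-M)^2$.

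The original description does not specify how the index is placed in $[0,1]$ or which values of $M$ are searched. We allow any affine rescaling of the index, possibly data dependent. We allow any non-random set of candidates for $M$ in $[4,\kappa n]$, where $\kappa<1$ is fixed, and write $M_0$ for the smallest candidate.

Explicitly, let $x_i^\top$ be the $i$th row of $\mathbf Z_{-j}$. For $\eta=(\eta_0,\eta_1)\in\mathbb R\times\mathbb R^{p-1}$, put $t_i=\eta_0+x_i^\top\eta_1$. Let $A_M(\eta)$ be the $n\times M$ matrix whose $i$th row consists of

$$1,\quad t_i,\quad t_i^2,\quad t_i^3,\quad\text{and}\quad \{t_i-l/(M-3)\}_+^3,\quad l=1,\dots,M-4 .$$

Let $\Pi_M(\eta)$ be the orthogonal projection onto its column space. The fitted vector is $\hat\Pi_j\mathbf r_j$, where $\hat\Pi_j=\Pi_{M_j}(\hat\eta_j)$ for the selected values $M_j$ and $\hat\eta_j$. Since the column space contains $\mathbf 1$, the normalization of $v$ gives

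$$n\hat\tau_j^2=\|\hat\Pi_j\mathbf r_j-\bar r_j\mathbf 1\|^2=\|\mathbf r_j-\bar r_j\mathbf 1\|^2-\|\mathbf r_j-\hat\Pi_j\mathbf r_j\|^2\le\|\hat\Pi_j\mathbf r_j\|^2. \tag{4}$$

A straight line is a spline with $M_0$ basis functions. Comparing GCV scores therefore gives

$$\|\mathbf r_j-\hat\Pi_j\mathbf r_j\|^2\le\Big(\frac{n-M_j}{n-M_0}\Big)^2\min_{\mu\in\mathbb R,\ \theta\in\mathbb R^{p-1}}\|\mathbf r_j-\mu\mathbf 1-\mathbf Z_{-j}\theta\|^2. \tag{5}$$

Inequality (5) is all that we use about the choice of $(M_j,\hat\eta_j)$. Our results thus hold for the global minimizer, and also for any approximate minimizer that scores at least as well as the linear fit.

*Step 3: Thresholding*

For a threshold $T>0$, set

$$\hat b_{jk}=\max(|\hat\beta_j^{(k)}|,|\hat\beta_k^{(j)}|),\qquad o_{jk}=\hat b_{jk}^2+\hat\tau_j^2\hat\tau_k^2,\qquad \widehat{\mathcal N}_j=\{k\ne j:o_{jk}>T\}.$$

## 4 | THEORETICAL ANALYSES

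We use two conditions, with constants that do not depend on $n$.

**Condition 1** $\lambda_{\min}(\Sigma)\ge C_1>0$.

**Condition 2** $\tau_j^2\ge C_3>0$ whenever $\alpha_j\ne0$.

These are the lower bound in Condition 2 of Nghiem et al. (2022) and their Condition 4. Their sparsity, upper eigenvalue and uniform integrability conditions are not needed. We write

$$\rho_n^2=(M_0+p\log n)/n .$$

### 4.1 | Bounds for each nodewise regression

Nghiem et al. (2022) apply (2) to the Gram matrix of the predictors. Applying it to the predictors and the response together reduces Step 1 to the Gaussian case.

**Theorem 3** *Assume Condition 1 and $p/n\to0$, and fix $\gamma\in(0,1)$. With probability tending to one, for all $j$,*

$$\Big|\frac{\|\mathbf r_j\|^2}{n\sigma_j^2}-1\Big|\le\gamma,\qquad \|\mathbf Z_{-j}(\hat\beta_j-\beta_j)\|\le\gamma\sigma_j\sqrt n,\qquad \|\hat\beta_j-\beta_j\|_\infty\le5\sqrt{\frac{\log n}{C_1n}} .$$

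For Step 2, it is enough to separate the two kinds of nodes.

**Theorem 4** *Assume Conditions 1 and 2 and $\rho_n\to0$. There are constants $K,c>0$, depending only on $\kappa,C_1,C_3$, such that with probability tending to one:*

*(a) $\hat\tau_j\ge c$ for all $j$ with $\alpha_j\ne0$;*

*(b) $\hat\tau_j\le K\rho_n$ for all $j$ with $\alpha_j=0$.*

### 4.2 | Graphical model estimation

Let $b_{jk}=\max(|\beta_j^{(k)}|,|\beta_k^{(j)}|)$. Under Condition 1, $C_1|\omega_{jk}|\le b_{jk}\le|\omega_{jk}|$.

**Theorem 5** *Assume Conditions 1 and 2, and let $T\to0$ with $\rho_n^2/T\to0$. Fix $h\in(0,1)$. With probability tending to one, the following hold simultaneously for all $j\ne k$:*

*(i) $o_{jk}\le T$ if $(j,k)\notin\mathcal E$;*

*(ii) $o_{jk}>T$ if $\alpha_j\alpha_k\ne0$ or $b_{jk}\ge(1+h)\sqrt T$;*

*(iii) $o_{jk}\le T$ if $\alpha_j\alpha_k=0$ and $b_{jk}\le(1-h)\sqrt T$.*

*Consequently, $P(\widehat{\mathcal N}_j=\mathcal N_j\text{ for all }j)\to1$, provided that for all large $n$,*

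$$b_{jk}\ge(1+h)\sqrt T\quad\text{for every }(j,k)\in\mathcal E\text{ with }\alpha_j\alpha_k=0. \tag{6}$$

*The assumptions on $T$ hold for the original threshold*

$$\hat T=\delta^2+C_4p^4n^{-4/5},$$

*with any $C_4>0$, whenever $p^5/n\to0$, $\delta\to0$ and $M_0=o(n^{1/5})$, and in particular when the GCV search starts at a fixed $M_0$.*

With $T=\hat T$, this gives Theorem 6 of Nghiem et al. (2022), simultaneously for all nodes and without their further restrictions on $\delta$. Requirement (6) is not displayed in their statement, but the last step of their proof takes for granted that non-zero coefficients clear the threshold. It holds automatically for a fixed distribution, and whenever the non-zero $\omega_{jk}$ stay bounded away from zero.

Part (iii) shows that (6) is necessary, up to the arbitrarily small margin $h$. For a concrete example, take $p=4$, $G$ the standard normal distribution function, and $\alpha=(1,1,0,0)^\top$. Let $\Sigma$ equal the identity except that $\Sigma_{34}=\Sigma_{43}=1/n$. All four of the original conditions hold, and $(3,4)$ is an edge. But $b_{34}=1/n=o(\hat T^{1/2})$, so this edge is missed with probability tending to one. The original theorem must therefore be read with a requirement such as (6).

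## 5 | CONCLUDING REMARKS

Graph recovery requires only that the projection pursuit fit be large at skewed nodes and small elsewhere. Both facts come from comparing it with a straight line through (5). We neither use nor reprove the rate for $|\hat\tau_j-\tau_j|$ at skewed nodes stated in Theorem 5 of Nghiem et al. (2022). Like their consistency theorem, ours concerns known location and scale and a deterministic threshold. Estimated locations and data-driven thresholds would need further arguments.

## 6 | APPENDIX: PROOFS

### 6.1 | Proof of Theorem 1

Conditional independence means that $f(z)=f_1(z_{-j})f_2(z_{-k})$ almost everywhere for some $f_1,f_2$. This clearly holds if $\omega_{jk}=\alpha_j\alpha_k=0$.

Conversely, with $e_j,e_k$ the coordinate vectors, such a factorization gives

$$f(z)f(z+ue_j+ve_k)=f(z+ue_j)f(z+ve_k)$$

for almost all $(z,u,v)$. Right continuity and $G(x)=1-G(-x)$ make $G$ continuous, so the identity holds everywhere. With $t=\alpha^\top z$, it reads

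$$e^{-\omega_{jk}uv}\,G(t)\,G(t+\alpha_ju+\alpha_kv)=G(t+\alpha_ju)\,G(t+\alpha_kv).$$

If $\alpha=0$ the factors $G$ cancel, and otherwise they tend to one as $t\to\infty$. In either case $\omega_{jk}=0$. If $\alpha_j\alpha_k\ne0$, taking $t=0$ and $\alpha_ju=-\alpha_kv\to\infty$ then gives $1/4=0$, a contradiction. ∎

### 6.2 | Proof of Theorem 2

We drop the subscript $j$ from $\varepsilon_j,\zeta_j,\tau_j$ and put $m=E(\varepsilon\mid Z_{-j})$. If $\zeta=0$, then $m$ is constant by (3), contrary to $\tau>0$. Hence $s^2=\operatorname{Var}(\zeta^\top U_{-j})>0$. Define

$$W=\zeta^\top Z_{-j}/s,\qquad a=\alpha_j\sigma_j,\qquad \lambda=s/a .$$

By (2), $EW^2=1$ and $E\varepsilon^4=3$. With $N\sim N(0,1)$, let

$$F(t)=E\,G\{a(N+t)\}=\int\phi(e-t)G(ae)\,de .$$

This function is positive and monotone, and $F(0)=1/2$. Differentiating the integral gives

$$F'(t)=E[N\,G\{a(N+t)\}],\qquad |F'|\le E|N|\le1,\qquad |F''|\le E|N^2-1|\le2 .$$

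By (3), $W$ has density $2\phi(w)F(\lambda w)$, and $m=F'(\lambda W)/F(\lambda W)$. Integration by parts now yields

$$EW=2E\{NF(\lambda N)\}=2\lambda EF'(\lambda N)=\lambda\,Em=\lambda\,E\varepsilon. \tag{7}$$

It remains to bound $|E\varepsilon|$ and $|\lambda|$ from below. Jensen's inequality gives $Em^4\le3$, so $E(m-b)^4\le4^4$ for every constant $|b|\le2$. Since $\sigma_j\le1$, Hölder's inequality gives

$$\tau^3\le\{E(m-b)^2\}^{3/2}\le E|m-b|\,\{E(m-b)^4\}^{1/2}\le16\,E|m-b|. \tag{8}$$

First take $b=0$. As $F$ is monotone, $m$ has constant sign, so $|E\varepsilon|=E|m|\ge2^{-4}\tau^3$.

Next take $b=2F'(0)$. The function $F'-bF$ vanishes at zero, and its derivative is at most 4 in absolute value. Therefore

$$E|m-b|=2E|(F'-bF)(\lambda N)|\le8|\lambda| .$$

By (8), $|\lambda|\ge2^{-7}\tau^3$, and (7) completes the proof. ∎

### 6.3 | Proof of Theorem 3

Let $R_{jk}$ be the residual sum of squares from regressing $\mathbf z_k$ on the columns other than $j$ and $k$, without an intercept. Then $R_{jk}\ge\|\mathbf r_k\|^2$. For Gaussian data, standard regression theory gives

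$$\frac{\|\mathbf r_j\|^2}{\sigma_j^2}\sim\chi^2_{n-p+1},\qquad \frac{\|\mathbf Z_{-j}(\hat\beta_j-\beta_j)\|^2}{\sigma_j^2}\sim\chi^2_{p-1},\qquad \frac{R_{jk}^{1/2}(\hat\beta_j^{(k)}-\beta_j^{(k)})}{\sigma_j}\sim N(0,1).$$

All three quantities are functions of $\mathbf Z^\top\mathbf Z$, so by (2) they have the same laws under (1).

Since $p/n\to0$, Chebyshev's inequality shows that the first two claims fail with probability $O(1/n)$ at each node, and hence with probability $O(p/n)$ overall. Also, except with probability at most $2p^2n^{-9/2}$, all the normal variables above are at most $3\sqrt{\log n}$ in absolute value. The first claim with $\gamma=1/2$ gives $R_{jk}\ge C_1n/2$, and the third claim follows. ∎

### 6.4 | Proof of Theorem 4

#### 6.4.1 | When $\alpha_j\ne0$

Let $\boldsymbol\varepsilon_j$ and $\mathbf w_j$ be the vectors of the $n$ sample values of $\varepsilon_j$ and $W_j$. The vector $\mathbf w_j$ lies in the column space of $\mathbf Z_{-j}$, so it is orthogonal to $\mathbf r_j$. Hence

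$$(\mathbf r_j-\bar r_j\mathbf 1)^\top\mathbf w_j=-n\,\bar r_j\bar w_j .$$

Regressing $\mathbf r_j-\bar r_j\mathbf 1$ on $\mathbf w_j$ thus lowers its sum of squares by $n^2\bar r_j^2\bar w_j^2/\|\mathbf w_j\|^2$. By (5), the spline fit does at least as well, so (4) gives

$$\hat\tau_j\ge\frac{|\bar r_j|\,|\bar w_j|}{\|\mathbf w_j\|/\sqrt n}. \tag{9}$$

By Theorem 2 and Condition 2, both $|E\varepsilon_j|$ and $|EW_j|$ are at least some $c_0\in(0,1)$ depending only on $C_3$. By (2), the variances of $\varepsilon_j$, $W_j$ and $W_j^2$ are at most 2. Chebyshev's inequality then shows that, except with probability $O(p/n)$, all the nodes under consideration satisfy

$$|\bar\varepsilon_j|\ge3c_0/4,\qquad |\bar w_j|\ge c_0/2,\qquad \|\mathbf w_j\|^2\le4n .$$

Finally, $\mathbf r_j=\sigma_j\boldsymbol\varepsilon_j-\mathbf Z_{-j}(\hat\beta_j-\beta_j)$. On the event of Theorem 3 with $\gamma=c_0/4$, the Cauchy–Schwarz inequality gives $|\bar r_j-\sigma_j\bar\varepsilon_j|\le\sigma_jc_0/4$, and so $|\bar r_j|\ge\sigma_jc_0/2$. By (9), $\hat\tau_j\ge C_1^{1/2}c_0^2/8$. This proves (a).

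#### 6.4.2 | When $\alpha_j=0$

We first bound the best spline fit to noise. The argument borrows two known devices. One is to bound a maximum through powers that lie in a space of small dimension (Barvinok, 2002). The other is to interpolate at points that nearly maximize a determinant, as with Fekete points (see Bloom et al., 2011). Altschuler and Parrilo (2021, Section 4.1) use the same combination for polynomials.

**Lemma 6** *Fix $x_1,\dots,x_n$, and let $\mathbf r$ be a centered Gaussian vector in $\mathbb R^n$ whose covariance matrix has eigenvalues at most one. For integers $n\ge7$, $4\le M\le n$ and $1\le q\le n$,*

$$E\sup_{\eta\in\mathbb R^p}\|\Pi_M(\eta)\mathbf r\|^{2q}\le2n^{5p}(M+2q)^q .$$

*Proof.* Fix $\nu>0$, write $A=A_M(\eta)$, and put

$$Q(\eta)=A(A^\top A+\nu I)^{-1}A^\top,\qquad D(\eta)=\det(A^\top A+\nu I)>0 .$$

By the singular value decomposition, $Q(\eta)$ is positive semidefinite and increases to $\Pi_M(\eta)$ as $\nu\downarrow0$. Let $\mathcal V$ be the linear span of the bounded continuous functions

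$$\psi_y(\eta)=\{y^\top Q(\eta)y\}^q,\qquad y\in\mathbb R^n .$$

We first count dimensions. The complement of $m$ hyperplanes in $\mathbb R^p$ has at most $\sum_{i\le p}\binom mi\le(m+1)^p$ regions (Buck, 1943). So the $n(M-4)$ hyperplanes $t_i=l/(M-3)$ leave at most $n^{2p}$ regions, whose union is dense. On each region, the entries of $A$ are polynomials in $\eta$ of degree at most 3. By the adjugate formula, those of $DQ$ have degree at most $6M$. For every $\psi\in\mathcal V$, therefore, $D^q\psi$ is a polynomial of degree at most $6Mq$ on each region. Hence

$$d=\dim\mathcal V\le n^{2p}(6Mq+1)^p\le n^{5p}.$$

Next, let $\Psi(\eta)\in\mathbb R^d$ list the values at $\eta$ of a basis of $\mathcal V$. These vectors form a bounded set that spans $\mathbb R^d$. Choose $\eta^1,\dots,\eta^d$ so that $|\det\{\Psi(\eta^1),\dots,\Psi(\eta^d)\}|$ is at least half its supremum. By Cramer's rule, every $\Psi(\eta)$ is a linear combination of the $\Psi(\eta^l)$ with coefficients in $[-2,2]$. Thus

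$$\sup_\eta|\psi(\eta)|\le2\sum_{l=1}^d|\psi(\eta^l)|\qquad\text{for all }\psi\in\mathcal V .$$

The points $\eta^l$ do not depend on $\mathbf r$. Each $\Pi_M(\eta^l)\mathbf r$ is therefore centered Gaussian, with a covariance matrix of rank at most $M$ and eigenvalues at most one. Consequently,

$$E\psi_{\mathbf r}(\eta^l)\le E\|\Pi_M(\eta^l)\mathbf r\|^{2q}\le E(\chi_M^2)^q=\prod_{i=0}^{q-1}(M+2i)\le(M+2q)^q .$$

It follows that $E\sup_\eta\psi_{\mathbf r}(\eta)\le2n^{5p}(M+2q)^q$. Let $\nu\downarrow0$ and apply monotone convergence. ∎

We now prove (b). Since $\kappa<1$, we can fix $\gamma\in(0,1)$ such that

$$\vartheta=\frac{1+\gamma}{(2-\kappa)(1-\gamma)}<1 .$$

Take $q=\lceil7p\log n/\log(1+\gamma)\rceil$, which is at most $n$ for large $n$.

When $\alpha_j=0$, the vector $\boldsymbol\varepsilon_j$ is standard normal and independent of $\mathbf Z_{-j}$. Given $\mathbf Z_{-j}$, the vector $\mathbf r_j/\sigma_j$ is a fixed orthogonal projection of it, so Lemma 6 applies conditionally. By Markov's inequality,

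$$P\Big\{\sup_\eta\|\Pi_M(\eta)\mathbf r_j\|^2>(1+\gamma)(M+2q)\sigma_j^2\Big\}\le2n^{5p}(1+\gamma)^{-q}\le2n^{-2p}\le2n^{-4}.$$

There are at most $n^2$ pairs $(j,M)$. So, with probability tending to one, every $j$ with $\alpha_j=0$ satisfies

$$S_j:=\|\hat\Pi_j\mathbf r_j\|^2/\sigma_j^2\le(1+\gamma)(M_j+2q). \tag{10}$$

On the other hand, GCV accepts extra basis functions only if they explain enough variation. Put $u=(M_j-M_0)/(n-M_0)$, so that $0\le u\le\kappa$. The minimum in (5) is at most $\|\mathbf r_j\|^2$, and hence $\|\mathbf r_j-\hat\Pi_j\mathbf r_j\|^2\le(1-u)^2\|\mathbf r_j\|^2$. On the event of Theorem 3, Pythagoras' theorem gives

$$S_j\ge u(2-u)\|\mathbf r_j\|^2/\sigma_j^2\ge(2-\kappa)(1-\gamma)(M_j-M_0).$$

Substituting this in (10) gives $S_j\le(1+\gamma)(M_0+2q)+\vartheta S_j$. By (4) and $\sigma_j\le1$,

$$\hat\tau_j^2\le\frac{S_j}n\le\frac{1+\gamma}{1-\vartheta}\cdot\frac{M_0+2q}n\le K^2\rho_n^2,$$

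where $K$ depends only on $\kappa$. ∎

### 6.5 | Proof of Theorem 5

The assumptions give $\rho_n\to0$, so we may work on the events of Theorems 3 and 4. There, (4) gives $\hat\tau_j\le\|\mathbf r_j\|/\sqrt n\le2$ for every $j$.

If $\alpha_j\alpha_k\ne0$, then $o_{jk}\ge c^4>T$ for large $n$.

If $\alpha_j\alpha_k=0$, then $\hat\tau_j\hat\tau_k\le2K\rho_n$. Uniformly over these pairs,

$$|\sqrt{o_{jk}}-b_{jk}|\le|\hat b_{jk}-b_{jk}|+\hat\tau_j\hat\tau_k\le(5C_1^{-1/2}+2K)\rho_n<h\sqrt T$$

for large $n$. This proves (ii) and (iii). By Theorem 1, a non-edge has $\alpha_j\alpha_k=0$ and $b_{jk}=0$, so (i) follows from (iii). Under (6), every edge is covered by (ii), and all neighborhoods are recovered.

Finally, under the stated assumptions for the original threshold,

$$\hat T=\delta^2+C_4(p^5/n)^{4/5}\to0,\qquad \frac{\rho_n^2}{\hat T}\le\frac{M_0+p\log n}{C_4\,p^4n^{1/5}}\to0 . \qquad ∎$$
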